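\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Polynomial smoothed complexity of the cutting-surface approach for distributed robust optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cutting-surface method for robust programs is shown to need only polynomially many iterations after a small random perturbation of the data, provided that the uncertainty has fixed dimension. In the worst case, accuracy $\eps$ takes order $1/\eps$ iterations even for scalar uncertainty. Consider $m$ agents, $n$ variables and a Gaussian linear perturbation of the cost with standard deviation $\sigma$. Firstly, for scalar uncertainty and affine constraints, the expected number of iterations is $O((m/\sigma)\log^3(1/\eps))$, independently of $n$. Smooth nonlinear constraints cost a further factor $\sqrt n$. Secondly, for $p$-dimensional uncertainty it is $O(m(n^{5/2}/\sigma)^p\log(1/\eps))$. Here $\sigma$ is measured relative to a Lipschitz constant of the constraints and the sensitivity of the optimal value. Thirdly, neither convexity nor nondegeneracy is needed, and the subproblems may be solved inexactly. If the right-hand side is also perturbed, polynomial bounds hold with any prescribed probability for nonconvex and mixed-integer programs, without a constraint qualification. Finally, two examples show that the factor $m/\sigma$ is optimal up to logarithms and that the exponent must grow linearly with $p$.
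\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obust} optimization in a multi-agent system asks for a common decision that satisfies the constraints of every agent for all values of an uncertain parameter. The standard way to handle these infinitely many constraints is to solve a problem with finitely many of them, add a most violated one, and repeat. This cutting-surface method goes back to Kelley \cite{kelley} and to Blankenship and Falk \cite{bf}. Mitsos \cite{mitsos} obtained feasible points of nonconvex programs by restricting the right-hand sides. For networks, B\"urger, Notarstefano and Allg\"ower \cite{burger} proved asymptotic convergence of a version with linear cuts. Fu and Wu \cite{fuwu} combined cutting surfaces with restrictions chosen by each agent and proved finite termination for scalar uncertainty. They later added an accuracy guarantee \cite{wufu}. Neither paper bounds the number of iterations, and \cite{fuwu} poses the convergence rate as an open problem.

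Quantitative results for the centralized method are of two types. The first type is global but slow. A packing argument gives $O(\eps^{-n})$ iterations \cite{mb}, and strong convexity of the cost gives $O(1/\eps)$ \cite{oustry}. There are examples that need exponentially many iterations in $n$ \cite{nesterov,turan}. The second type is fast but local. Eventual linear convergence of an exchange method \cite{flinth} and quadratic convergence of a modified method \cite{seidel} are known near a nondegenerate solution, with constants that depend on that solution. Localization methods such as the ellipsoid method are polynomial, but they query different points and require convexity. The plain method is often fast in practice, and the lack of a guarantee explaining this is noted in \cite{dadush}.

For the simplex method, a similar gap was closed by smoothed analysis \cite{st}, in which an arbitrary instance is perturbed slightly at random. This approach has also been applied to discrete optimization \cite{bv} and to descent methods \cite{cartis}. The aim of this article is \emph{to prove that the cutting-surface method, applied to a slightly perturbed robust program, needs a number of iterations polynomial in the size of the problem and in $\log(1/\eps)$.} We know of no earlier bound of this kind (see Table~\ref{tab}). The contributions are as follows.
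\begin{enumerate}
\item For scalar uncertainty, which is the setting of \cite{fuwu}, the expected number of iterations is linear in $m$ and $1/\sigma$ and polylogarithmic in $1/\eps$. For affine constraints the bound does not contain $n$ (Theorem~\ref{thm:scalar}).
\item For general uncertainty sets, the expected number of iterations per bit of accuracy is bounded by a covering number at a scale that does not depend on $\eps$. This is polynomial when the uncertainty has fixed dimension (Theorem~\ref{thm:general}).
\item Both bounds allow nonconvex data and inexact subproblems. The one condition number that they contain is controlled by a Slater point in the convex case, and by a random right-hand side in general (Theorem~\ref{thm:main}).
\item The first bound is tight up to logarithms. The exponential dependence on the dimension of the uncertainty in the second is unavoidable, even for convex programs (Propositions~\ref{prop:low1} and~\ref{prop:low2}).
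\end{enumerate}

\begin{table}[t]
\caption{Iteration bounds for cutting-surface methods (condition numbers omitted)}
\label{tab}\centering\footnotesize
\setlength{\tabcolsep}{1mm}
\begin{tabular}{lll}
\toprule
Literature & Setting & Iterations\\
\midrule
\cite{fuwu,wufu} & strictly convex & finite\\
\cite{mb} & Lipschitz & $O(\eps^{-n})$\\
\cite{oustry} & strongly convex & $O(1/\eps)$\\
\cite{flinth,seidel} & nondegenerate & local rates\\
Theorem~\ref{thm:scalar} & perturbed, $p=1$, affine & $O((m/\sigma)\log^3(1/\eps))$\\
Theorem~\ref{thm:general} & perturbed, smooth & $O(m(n^{5/2}/\sigma)^p\log(1/\eps))$\\
\bottomrule
\end{tabular}
\end{table}

The proofs rest on two nonlinear relatives of the isolation lemma \cite{mvv}. Their starting point is the idea, used by Ta-Shma \cite{tashma} for set systems, of shifting the cost so that the shift can be recovered from the result. The integrals that arise are Shtarkov integrals \cite{shtarkov}, whose connection with convex geometry is developed in \cite{mourtada}.

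Section~II states the problem. Section~III presents the algorithm and the upper bounds, Section~IV gives the lower bounds, and Section~V concludes. The two isolation lemmas are proved in the Appendix.

Notation: $\|\cdot\|$ is the Euclidean norm, and $\osc f=\max_Xf-\min_Xf$. The Gaussian width of a bounded set $\Gamma\subset\R^n$ is $W(\Gamma)=\E\sup_{a\in\Gamma}a^\top\gamma$, where $\gamma$ is standard normal. A ball of radius $L$ has Gaussian width at most $L\sqrt n$.

\section{Problem Statement}
We consider $m$ agents and the distributed robust program
\begin{equation}\tag{DRP}
\begin{aligned}
\min_{x\in X}\ &F_c(x)=F(x)+c^\top x,\qquad F=\textstyle\sum_{i=1}^m f_i,\\
\text{s.t. }&g_i(x,y)\le0\quad\forall y\in Y_i,\ i=1,\dots,m.
\end{aligned}
\end{equation}
The set $X\subset\R^n$ is compact with diameter $R>0$, the $Y_i$ are nonempty compact metric spaces, and the $f_i$ are continuous. Each $g_i$ is continuous on $U\times Y_i$ for an open set $U\supset\conv X$. Nothing is assumed to be convex, so $X$ may impose integrality. Put
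\[
G_i(x)=\max_{y\in Y_i}g_i(x,y),\qquad G=\max_iG_i .
\]
The data are fixed first. The vector $c$ is then drawn from the normal distribution $N(0,\sigma^2I)$.

\begin{assumption}[Smooth Differences]\label{as:smooth}
For all $i$ and $y,y'\in Y_i$, the function $u=g_i(\cdot,y)-g_i(\cdot,y')$ is differentiable on $U$, with Lipschitz gradient on $\conv X$.
\end{assumption}

Let $\rho_i(y,y')$ be the least $\alpha$ such that, on $\conv X$, we have $\|\nabla u\|\le\alpha$ and $\nabla u$ is $(\alpha/R)$-Lipschitz. Let $\mathcal N(\alpha)$ be the sum over $i$ of the least number of sets of $\rho_i$-diameter at most $\alpha$ that cover $Y_i$. Assumption~\ref{as:smooth} is in force throughout. The next assumption is used where stated.

\begin{assumption}[$p$-Dimensional Uncertainty]\label{as:dim}
For all $i$, $Y_i\subset[0,1]^p$ and $\rho_i(y,y')\le\Lambda\|y-y'\|_\infty$.
\end{assumption}

This holds whenever the $g_i$ are $C^3$ near $\conv X\times[0,1]^p$. It gives $\mathcal N(\alpha)\le m(1+\Lambda/\alpha)^p$. Terms of $g_i$ that depend on $x$ alone or on $y$ alone do not affect $\Lambda$.

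\begin{definition}[Sensitivity]
Let $v_c(b)=\min\{F_c(x):x\in X,\ G(x)\le b\}$, with $v_c(b)=\max_XF_c$ if this set is empty. The sensitivity of the optimal value is
\[
\lambda(c)=\sup_{t>0}\frac{v_c(-t)-v_c(t)}{2t}.
\]
\end{definition}

The function $v_c$ is nonincreasing, and $\lambda(c)$ plays the role of a Lagrange multiplier. It is bounded in Section~III-D.

As in \cite{fuwu}, the agents communicate over time-varying directed graphs whose union over any $S$ consecutive time slots is strongly connected. Our objective is to bound the number of outer iterations, which does not depend on the graphs.

\section{Main Results}
This section first states the algorithm and shows that its iterates lie in certain near-optimal sets. It then counts the cuts that these sets can produce, for scalar and for general uncertainty. Finally, it bounds the sensitivity and treats termination.

\subsection{Approximation Problem and Algorithm}
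At iteration $k$, agent $i$ holds a finite set $Y_i^k\subset Y_i$ and a restriction parameter $\eps_i^k>0$. These define the problem
\begin{equation}\tag{ADRP$^k$}
\min_{x\in X}F_c(x)\ \text{ s.t. }\ g_i(x,y)\le-\eps_i^k\ \ \forall y\in Y_i^k,\ \forall i.
\end{equation}
Put $\bar\eps_k=\max_i\eps_i^k$ and $\eta_k=\theta\bar\eps_k$, where $0\le\theta\le1/64$ is a relative tolerance. An approximate solution is a point $x^k\in X$ with
\begin{equation}\label{eq:master}
\begin{aligned}
&F_c(x^k)\le F_c(x)+\eta_k&&\text{for all feasible $x$ of (ADRP$^k$)},\\
&g_i(x^k,y)\le-\eps_i^k+\eta_k&&\text{for all $i$ and $y\in Y_i^k$}.
\end{aligned}
\end{equation}
The lower level program of agent $i$ returns a point $y_i^k\in Y_i$ and a number $\hat g_i^k$ with
\begin{equation}\label{eq:llp}
g_i(x^k,y_i^k)\ge G_i(x^k)-\eta_k,\qquad|\hat g_i^k-G_i(x^k)|\le\eta_k .
\end{equation}

\begin{algorithm}[t]
\caption{Cutting-surface consensus algorithm}\label{alg}
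\begin{algorithmic}[1]
\REQUIRE $\eps_i^0>0$, finite or empty $Y_i^0$, reduction factor $r>1$.
\FOR{$k=0,1,\dots$}
\STATE If (ADRP$^k$) is found to be infeasible, divide every $\eps_i^k$ by $r$ and go to the next iteration.
\STATE Obtain $x^k$, $y_i^k$ and $\hat g_i^k$ satisfying (\ref{eq:master}) and (\ref{eq:llp}).
\STATE Each agent with $\hat g_i^k>0$ \emph{cuts}: it adds $y_i^k$ to its set and keeps its restriction parameter.
\STATE \emph{Rule A:} each other agent divides its parameter by $r$.\\
\emph{Rule B} (equal $\eps_i^0$): all agents divide their parameter by $r$ if no agent has cut.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} with Rule A is the iteration of \cite{fuwu}. Rule B is a synchronized variant. The iteration bounds hold for both rules. All choices left open, including ties, may depend on the perturbation in any measurable way.

Progress is measured by the residual
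\[
\omega_k=\max_i\big(\eps_i^k+\max\{\hat g_i^k,0\}\big),
\]
with $\omega_k=\bar\eps_k$ in the infeasible case. Suppose $\omega_k\le\eps$. Then either $G(x^k)\le2\eps$ and $F_c(x^k)\le v_c(-\eps)+\eps$, or infeasibility certifies that no point has $G\le-\eps$. We bound
\[
N(\eps)=\#\{k:\omega_k>\eps\},
\]
where $k$ ranges over the whole infinite run. All residuals are at most $M=\max\{\max_XG,0\}+2\bar\eps_0$. For $0<\eps<M$ put
\[
J=\lceil\log_2(M/\eps)\rceil,\qquad\kappa=1/\log_2\min\{r,2\}.
\]

Say that agent $i$ \emph{leads} at iteration $k$ if it cuts and $\hat g_i^k+\eps_i^k>\omega_k/2$. For each of the $J$ \emph{levels} $\delta=\eps,2\eps,\dots,2^{J-1}\eps$, let $\mathcal K_{i,\delta}$ be the set of iterations at which $i$ leads and $\delta<\omega_k\le2\delta$. For a nonempty compact set $A\subset X$, write
\[
Q_c(A,\Delta)=\{x\in A:F_c(x)\le\min_AF_c+\Delta\}.
\]

\begin{proposition}[Structure of the Iterates]\label{prop:structure}
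Let $\lambda\ge1$ and $\lambda(c)\le\lambda$. Put $A_\delta=\{x\in X:G(x)\le3\delta\}$.
\begin{itemize}
\item[(a)] $N(\eps)\le\kappa J+\sum_{i,\delta}|\mathcal K_{i,\delta}|$.
\item[(b)] If $k\in\mathcal K_{i,\delta}$, then $x^k\in Q_c(A_\delta,7\lambda\delta)$ and
\begin{equation}\label{eq:own}
G_i(x^k)-g_i(x^k,y_i^k)\le2\theta\delta.
\end{equation}
\item[(c)] If $k<l$ both belong to $\mathcal K_{i,\delta}$, then
\begin{equation}\label{eq:sep}
g_i(x^l,y_i^l)-g_i(x^l,y_i^k)>\delta/3.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose that nobody leads at iteration $k$. Then $\omega_k=\bar\eps_k$, since otherwise an agent attaining $\omega_k$ would lead. No agent with $\eps_i^k>\bar\eps_k/2$ cuts, since it would lead. Under either rule, it follows that $\bar\eps_{k+1}\le\bar\eps_k/\min\{r,2\}$. The sequence $\bar\eps_k$ is nonincreasing and $\bar\eps_0\le M/2$. Hence there are at most $\kappa J$ such iterations with $\omega_k>\eps$.

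(b) We have $\bar\eps_k\le2\delta$ and $\eta_k\le2\theta\delta\le\delta/32$. Thus (\ref{eq:llp}) gives (\ref{eq:own}) and $G(x^k)\le3\delta$. Every point of $X$ with $G\le-3\delta$ is feasible for (ADRP$^k$). Therefore
\[
F_c(x^k)\le v_c(-3\delta)+\eta_k\le v_c(3\delta)+7\lambda\delta .
\]

(c) Since $y_i^k\in Y_i^l$, relations (\ref{eq:master}) and (\ref{eq:llp}) show that the difference is at least $\hat g_i^l+\eps_i^l-3\eta_l>\delta/2-3\delta/32$.
\end{proof}

The sets $A_\delta$ do not depend on $c$, so Proposition~\ref{prop:structure} lets us ignore the history of the run. Levels with $A_\delta=\emptyset$ contribute nothing and are omitted below.

The following device replaces convexity. Let $I\subset Y_i$ have $\rho_i$-diameter at most $\alpha$, and fix $y_0\in I$ and $x_0\in X$. For $y\in I$ define
\begin{equation}\label{eq:convexify}
u_y(x)=g_i(x,y)-g_i(x,y_0)+\frac{\alpha}{2R}\|x-x_0\|^2 .
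\end{equation}
On $\conv X$, each $u_y$ is convex and $\|\nabla u_y\|\le2\alpha$. Moreover, $u_y-u_{y'}=g_i(\cdot,y)-g_i(\cdot,y')$. When these differences are affine, the quadratic term can be dropped.

\subsection{Scalar Uncertainty}
The first isolation lemma says that a difference of two slowly varying convex functions is unlikely to change sign decisively on the near-optimal set.

\begin{lemma}[Isolation for Differences of Convex Functions]\label{lem:dc}
Let $A\subset X$ be nonempty and compact, let $\Gamma\subset\R^n$ be bounded, and let $\Delta,h>0$. Suppose that $\varphi_1,\varphi_2:A\to\R$ have, at every $x\in A$, slopes $a_1(x),a_2(x)\in\Gamma$ such that
\[
\varphi_j(x')\ge\varphi_j(x)+a_j(x)^\top(x'-x)\qquad\forall x'\in A.
\]
Then the probability that $\varphi_1-\varphi_2$ takes both a value above $h$ and a value below $-h$ on $Q_c(A,\Delta)$ is at most $2\Delta W(\Gamma)/(h\sigma)$.
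\end{lemma}

\begin{theorem}[Scalar Uncertainty]\label{thm:scalar}
Let Assumption~\ref{as:dim} hold with $p=1$. Put $\nu=1$ if all differences $g_i(\cdot,y)-g_i(\cdot,y')$ are affine, and $\nu=2\sqrt n$ otherwise. Let $K=\lceil\log_2(2+32\Lambda R/\eps)\rceil$ and $\theta\le1/(64K)$. Then for every $\lambda\ge1$,
\begin{equation}\label{eq:scalar}
\E\big[N(\eps)\mathbf 1_{\lambda(c)\le\lambda}\big]\le J\Big(\kappa+m+448\,m\nu K^2\frac{\lambda\Lambda}{\sigma}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Fix $i$ and $\delta$, and put $Q=Q_c(A_\delta,7\lambda\delta)$. For $0\le j\le K$, partition $[0,1]$ into $2^j$ dyadic intervals. Their nonempty intersections with $Y_i$ are the \emph{cells} of depth $j$. For a cell $I$ of positive depth with parent $I^+$, set
\[
D_I(x)=\sup_{y\in I^+}g_i(x,y)-\sup_{y\in I}g_i(x,y).
\]
Call $I$ \emph{unstable} if $D_I$ takes on $Q$ both a value at most $\delta/(32K)$ and a value above $\delta/(4K)$. Let $Z$ be the number of unstable cells.

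\textbf{Step (i): $|\mathcal K_{i,\delta}|\le1+Z$ if $\lambda(c)\le\lambda$.}
By (\ref{eq:own}), every $k\in\mathcal K_{i,\delta}$ satisfies
\begin{equation}\label{eq:path}
D_I(x^k)\le\delta/(32K)\quad\text{whenever }y_i^k\in I.
\end{equation}
Let $k<l$ belong to $\mathcal K_{i,\delta}$, and let $y$ lie in the same cell of depth $K$ as $y_i^k$. The function $g_i(\cdot,y)-g_i(\cdot,y_i^k)$ is at most $\delta/32$ at $x^k$. It varies by at most $\Lambda R2^{-K}\le\delta/32$ on $X$, so it is at most $\delta/16$ at $x^l$. Telescoping over the $K$ cells of positive depth that contain $y_i^k$, and using (\ref{eq:sep}), we obtain
\[
\sum_{I\ni y_i^k}D_I(x^l)\ge G_i(x^l)-g_i(x^l,y_i^k)-\frac{\delta}{16}>\frac\delta4 .
\]
Thus some cell $I\ni y_i^k$ has $D_I(x^l)>\delta/(4K)$. By (\ref{eq:path}) for $k$, this cell is unstable. By (\ref{eq:path}) for $l$, it does not contain $y_i^l$.

Assign to each $k$ the deepest unstable cell containing $y_i^k$, or the cell of depth $0$ if there is none. For $k<l$, the cell assigned to $k$ does not contain $y_i^l$. The assignment is therefore injective.

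\textbf{Step (ii): bounding $\E Z$.}
Let $I$ have depth $j\ge1$. Apply (\ref{eq:convexify}) to the closure of $I^+$ with $\alpha=\Lambda2^{1-j}$, and put
\[
\varphi_1=\sup_{y\in I^+}u_y-\frac{\delta}{8K},\qquad\varphi_2=\sup_{y\in I}u_y .
\]
The suprema are attained on the closures of the cells. Hence both functions have slopes in the set $\Gamma$ of all gradients of the $u_y$ on $X$. In general $W(\Gamma)\le2\alpha\sqrt n$. In the affine case, with the quadratic term dropped, $\Gamma$ is a $\Lambda$-Lipschitz image of a subset of an interval of length $2^{1-j}$. The Sudakov--Fernique inequality then gives $W(\Gamma)\le\alpha$. In both cases $W(\Gamma)\le\nu\alpha$.

Since $\varphi_1-\varphi_2=D_I-\delta/(8K)$, Lemma~\ref{lem:dc} with $h=\delta/(16K)$ and $\Delta=7\lambda\delta$ yields
\[
\Prob(I\text{ is unstable})\le448\,\nu K2^{-j}\lambda\Lambda/\sigma .
\]
There are at most $2^j$ cells of depth $j$, so $\E Z\le448\nu K^2\lambda\Lambda/\sigma$. Summing over $i$ and $\delta$ in Proposition~\ref{prop:structure}(a) proves (\ref{eq:scalar}).
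\end{proof}

\begin{remark}
The constraints in the numerical example of \cite{fuwu} are quadratic in $x$, but their differences are affine. After the uncertainty interval is rescaled to $[0,1]$, Theorem~\ref{thm:scalar} applies with $\nu=1$ and $\Lambda=4$.
\end{remark}

\subsection{General Uncertainty Sets}
For $p\ge2$ there are too many cells for the preceding argument. We instead stop subdividing at a fixed scale and count all the cuts in one cell together.

\begin{lemma}[Isolation for Chains of Cuts]\label{lem:chain}
Let $A\subset X$ be nonempty and compact, and let $\Delta,h,L>0$ satisfy $48n^{5/2}\Delta L\le\sigma h$. Let $\mathcal L$ be a nonempty family of affine functions with gradients of norm at most $L$, whose supremum $\varphi$ is finite on $A$. A \emph{chain} for $c$ is a finite sequence of pairs $(x_k,\ell_k)\in Q_c(A,\Delta)\times\mathcal L$ with
\begin{align*}
\varphi(x_k)-\ell_k(x_k)&\le h/(8(n+1)),\\
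\varphi(x_l)-\ell_k(x_l)&\ge h\qquad\text{for }k<l.
\end{align*}
There is a measurable function $Z(c)$ with $\E Z\le61$ that bounds the length of every chain for $c$.
\end{lemma}

\begin{theorem}[General Uncertainty]\label{thm:general}
Let $\theta\le1/(64(n+1))$. For every $\lambda\ge1$,
\begin{equation}\label{eq:general}
\E\big[N(\eps)\mathbf 1_{\lambda(c)\le\lambda}\big]\le J\Big(\kappa+61\,\mathcal N\Big(\frac{\sigma}{2016\lambda n^{5/2}}\Big)\Big).
\end{equation}
Under Assumption~\ref{as:dim}, the right-hand side is at most
\begin{equation}\label{eq:poly}
J\Big(\kappa+61m\Big(1+2016\,n^{5/2}\frac{\lambda\Lambda}{\sigma}\Big)^p\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put $\alpha=\sigma/(2016\lambda n^{5/2})$, and cover the sets $Y_i$ by $\mathcal N(\alpha)$ sets of diameter at most $\alpha$. Fix one such set $I\subset Y_i$ and a level $\delta$. Let $\mathcal L$ consist of the tangents at points of $X$ of the functions $u_y$, $y\in I$, from (\ref{eq:convexify}). Then $\varphi=\sup_{y\in I}u_y$ on $X$. The values
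\[
A=A_\delta,\qquad\Delta=7\lambda\delta,\qquad h=\delta/3,\qquad L=2\alpha
\]
satisfy the hypothesis of Lemma~\ref{lem:chain}.

Suppose $\lambda(c)\le\lambda$. For $k\in\mathcal K_{i,\delta}$ with $y_i^k\in I$, let $\ell_k$ be the tangent of $u_{y_i^k}$ at $x^k$. By (\ref{eq:own}),
\[
\varphi(x^k)-\ell_k(x^k)\le2\theta\delta\le h/(8(n+1)).
\]
For two such iterations $k<l$, convexity of $u_{y_i^k}$ and (\ref{eq:sep}) give
\[
\varphi(x^l)-\ell_k(x^l)\ge u_{y_i^l}(x^l)-u_{y_i^k}(x^l)>h .
\]
Together with Proposition~\ref{prop:structure}(b), this shows that every finite set of these iterations forms a chain. Now sum the bound of Lemma~\ref{lem:chain} over $I$ and $\delta$, and use Proposition~\ref{prop:structure}(a).
\end{proof}

\begin{remark}
In (\ref{eq:general}), the accuracy appears only in $J$. Suppose that the first two derivatives of the $g_i$ in $x$ are jointly continuous in $(x,y)$. Then $\mathcal N(\alpha)$ is finite for every $\alpha>0$ by compactness. The bound is thus $O(\log(1/\eps))$ for arbitrary compact uncertainty sets.
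\end{remark}

\subsection{Smoothed Complexity and Finite-Time Termination}
It remains to remove the condition $\lambda(c)\le\lambda$. Let Assumption~\ref{as:dim} hold. Let $\Phi(\lambda)$ denote either the bound (\ref{eq:scalar}) or the bound (\ref{eq:poly}), under the hypotheses of the corresponding theorem. Put
\[
\Omega=\osc F+2\sigma R\sqrt n .
\]

\begin{theorem}[Polynomial Smoothed Complexity]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that $X$, $F$ and all $g_i(\cdot,y)$ are convex, and that $G(\hat x)\le-\mu<0$ for some $\hat x\in X$. Then
\[
\E N(\eps)\le C_p\,\Phi(\max\{1,\Omega/\mu\}),
\]
where $C_p$ depends only on $p$.
\item[(ii)] Assume neither convexity nor a constraint qualification. Replace every $g_i$ by $g_i-b$, where $b$ is uniform on $[-\tau,\tau]$ and independent of $c$, and replace $M$ by $M+\tau$. For each $\beta\in(0,1)$, with probability at least $1-\beta$,
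\[
N(\eps)\le\frac2\beta\,\Phi\Big(\max\Big\{1,\frac{3\Omega}{\beta\tau}\Big\}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $0<t\le\mu$ and $G(x)\le t$. Move from $x$ towards $\hat x$ by the fraction $2t/(\mu+t)$. The resulting point has $G\le-t$, and its cost exceeds $F_c(x)$ by at most $(2t/\mu)\osc F_c$. For $t>\mu$, use $v_c(-t)-v_c(t)\le\osc F_c$. Hence
\begin{equation}\label{eq:slater}
\lambda(c)\le\frac{\osc F_c}{\mu}\le\frac{\osc F+R\|c\|}{\mu}.
\end{equation}

Put $\lambda=\max\{1,\Omega/\mu\}$. The ball $\|c\|\le2\sigma\sqrt n$ contributes at most $\Phi(\lambda)$ to $\E N(\eps)$. For $j\ge1$, consider the shell $2^j<\|c\|/(\sigma\sqrt n)\le2^{j+1}$. On it we have $\lambda(c)\le2^j\lambda$, and the ratio of the densities of $N(0,\sigma^2I)$ and $N(0,2\sigma^2I)$ is
\[
2^{n/2}e^{-\|c\|^2/(4\sigma^2)}\le\sqrt2\,e^{-4^{j-1}}.
\]
Apply Theorem~\ref{thm:scalar} or~\ref{thm:general} with $2^j\lambda$ and $\sqrt2\sigma$. The shell contributes at most $\sqrt2\,e^{-4^{j-1}}2^{jp}\Phi(\lambda)$, and these terms are summable.

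(ii) The shift does not change $\rho_i$. The sensitivity becomes
\[
\lambda(c,b)=\sup_{t>0}\frac{v_c(b-t)-v_c(b+t)}{2t}.
\]
If $\lambda(c,b)>\lambda$, then $b$ is the center of an interval over which $v_c$ drops by more than $\lambda$ times its length. The drops over disjoint intervals sum to at most $\osc F_c$. By the Vitali covering lemma, the set of such $b$ has measure at most $3\osc F_c/\lambda$. Since $\E\osc F_c\le\Omega$,
\[
\Prob(\lambda(c,b)>\lambda)\le\frac{3\Omega}{2\tau\lambda}\le\frac\beta2
\]
for the stated value of $\lambda$. For each fixed $b$, Theorem~\ref{thm:scalar} or~\ref{thm:general} and Markov's inequality bound by $\beta/2$ the probability that $\lambda(c,b)\le\lambda$ and $N(\eps)>2\Phi(\lambda)/\beta$.
\end{proof}

A distributed solver leaves each agent with its own estimate, and the tolerances allow for this. Suppose that all $g_i(\cdot,y)$ are $L_g$-Lipschitz on $X$. Let the solver return estimates $x_1^k,\dots,x_m^k\in X$ at pairwise distance at most $\eta_k/(2L_g)$. Let each $x_i^k$ satisfy the cost condition in (\ref{eq:master}) and the constraints of agent $i$ in (ADRP$^k$). Agent $i$ takes a maximizer $y_i^k$ of $g_i(x_i^k,\cdot)$ and sets $\hat g_i^k=G_i(x_i^k)+\eta_k/2$. Then (\ref{eq:master}) and (\ref{eq:llp}) hold with $x^k=x_1^k$.

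\begin{proposition}[Termination and Global Feasibility]
Use this implementation with Rule B and $\eps\le\bar\eps_0$. Stop at the first iteration with $\bar\eps_k\le\eps$ at which nobody cuts. This takes at most $N(\eps/r)$ iterations. On stopping, either no point has $G\le-\eps$, or every estimate $x_j^k$ satisfies the robust constraints of all agents and
\[
F_c(x_j^k)\le v_c(0)+(2\lambda(c)+1)\eps .
\]
\end{proposition}

\begin{proof}
Whether anybody has cut is a single bit. It reaches a new agent in every $S$ time slots, so all agents know it after $(m-1)S$ slots. Up to and including the last iteration, $\omega_k\ge\bar\eps_k>\eps/r$, which gives the count.

If the last subproblem is infeasible, no point has $G\le-\eps$. Otherwise $G_i(x_j^k)\le\hat g_i^k\le0$ for all $i$ and $j$. Moreover, $F_c(x_j^k)\le v_c(-\eps)+\eps$ and $v_c(-\eps)\le v_c(0)+2\lambda(c)\eps$.
\end{proof}

\begin{remark}
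As usual in smoothed analysis, accuracy refers to the perturbed program. The bounds count iterations and do not include the work within a subproblem, which can be large in the nonconvex case.
\end{remark}

\section{Case Studies}
Two examples, both solved exactly with $\theta=0$ and $Y_i^0=\emptyset$, show the limits of the upper bounds. We use the estimate $\Prob(|\gamma|>s)\le e^{-s^2/2}$ for a standard normal variable $\gamma$.

\subsection{Dependence on the Perturbation and the Number of Agents}
\begin{proposition}\label{prop:low1}
For $m\ge1$ and $q\ge2$ there is an instance with $Y_i=[0,1]$, constraints affine in $x$, and $\Lambda,R\le2$, that has the following property. If
\[
\sigma\le\frac1{8q\sqrt{2\ln(4mq)}},
\]
then with probability at least $1/2$ we have $\lambda(c)\le2$ and $N(\eps)\ge mq$ for all $\eps\le1/(2q)$.
\end{proposition}

\begin{proof}
Let $X$ consist of the points $x=(\xi,u)$, where $\xi$ is one of the unit vectors $e_{i,j}$ of $\R^{mq}$ and $u\in[0,1]$. Let $a_i(y)$ interpolate $e_{i,1}/q,\dots,e_{i,q}/q$ linearly at equally spaced nodes of $[0,1]$. Put
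\[
F=u,\qquad g_i=a_i(y)^\top\xi-u-\frac1{2q},\qquad\eps_i^0=\frac1{2q}.
\]
A union bound shows that $\|c\|_\infty\le1/(8q)$ with probability at least $5/8$. Assume this. Since $G=1/(2q)-u$, the function $v_c$ is $(17/16)$-Lipschitz on $[-3/4,\infty)$. Also $\osc F_c\le3/2$. Hence $\lambda(c)\le2$.

At the point $(e_{i,j},0)$ only agent $i$ cuts. It adds its $j$th node, and the residual exceeds $1/(2q)$. This cut excludes no point with $\xi\ne e_{i,j}$. When $\xi=e_{i,j}$ it forces $u\ge1/(2q)$, and hence a cost of at least $11/(32q)$. A point $(e_{i,j},0)$ that has not been visited costs at most $1/(8q)$. The algorithm therefore visits all $mq$ of these points.
\end{proof}

With the largest permitted $\sigma$, the number $mq$ equals $m/\sigma$ up to a logarithmic factor. Thus the affine case of Theorem~\ref{thm:scalar} is tight up to logarithms. With $c=0$ and $\eps=1/(2q)$, the example gives the worst-case count $m/(2\eps)$.

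\subsection{Dependence on the Dimension of the Uncertainty}
In the next example, the first cuts cancel the perturbation exactly and the later cuts run a counter. The counter adapts the covering inequalities that describe lexicographic segments of the cube \cite{ls}.

\begin{proposition}\label{prop:low2}
Let $p,B\ge1$ be integers and $n=2pB$. There is a convex instance with one agent, a linear cost, constraints affine in $x$, $Y_1=[0,1]^p$ and $\Lambda\le8n^{3/2}$, such that every $c$ with $\|c\|_\infty\le1/100$ satisfies $\lambda(c)\le16n$ and
\[
N(1/4)\ge\Big(1+\frac n{2p}\Big)^p-1 .
\]
\end{proposition}

\begin{proof}
\textbf{Step (i): construction.}
Put $q=pB$. Use variables $(\xi_j,u_j)$ indexed by $j=(i,b)$, where $1\le i\le p$ and $0\le b<B$, and set $\xi_{i,B}=0$ by convention. Let $\psi(t)=(t-1)^2/20$ and $w_j=(4B)^{-i}$. Define
\[
X=\{0\le\xi_j\le2,\ \psi(\xi_j)\le u_j\le3\ \ \forall j\},\qquad F=\textstyle\sum_ju_j .
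\]
Consider the affine functions
\begin{align*}
T_{j,t}&=\psi(\xi_j)-(\xi_j-t)^2/20+1+w_j\xi_j-u_j,\\
C_s&=\Big(\frac12-\frac{s_1+\dots+s_p}{4q}\Big)\Big(1-\sum_{i=1}^p\xi_{i,s_i}\Big).
\end{align*}
Here $t\in[0,2]$, and $s$ ranges over $\{0,\dots,B\}^p$ without $(B,\dots,B)$. The first factor of $C_s$ lies in $(1/4,1/2]$.

The constraint functions are $T_{j,t}-1/8$ and $C_s-1/8$, and $\eps_1^0=1/8$. As long as every iteration cuts, the cuts therefore read $T_{j,t}\le0$ and $C_s\le0$. The point with all $\xi_j=1$ and $u_j=3$ has $G\le-1/8$. Since $\osc F_c\le2n$, (\ref{eq:slater}) gives $\lambda(c)\le16n$.

Place $C_s$ at $y=s/(2B)$. Place the $q$ families $T_{j,\cdot}$ on segments of length $1/(8q)$ in $[3/4,1]\times\{0\}^{p-1}$, separated by gaps of the same length. On the resulting set $Y'$, each gradient coordinate is $16q$-Lipschitz in $y$. Extend all coefficients to $[0,1]^p$ without increasing their Lipschitz constants, and subtract a large multiple of $\operatorname{dist}(y,Y')$. Then all maximizers lie in $Y'$, and $\Lambda\le16q\sqrt n=8n^{3/2}$.

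\textbf{Step (ii): the first $q$ cuts.}
Write $F_c=\sum_j(\alpha_ju_j+c_j\xi_j)$, where $\alpha_j\in[0.99,1.01]$. Put $t_j=1-10c_j/\alpha_j\in[0.89,1.11]$, so that $\psi'(t_j)=-c_j/\alpha_j$.

A block $j$ without a cut has the unique minimizer $(t_j,\psi(t_j))$. There $\max_tT_{j,t}\ge1$, and the maximum is attained only at $t=t_j$.

Once $T_{j,t_j}\le0$ is imposed, it holds with equality at the optimum, because the resulting $u_j$ lies in $[\psi(\xi_j),3]$. The cost of the block becomes $\alpha_jw_j\xi_j$ plus a constant, and
\[
\max_tT_{j,t}=(\xi_j-t_j)^2/20<0.07 .
\]
Since $C_s\le1/2$ on $X$, the first $q$ iterations add exactly the cuts $T_{j,t_j}$.

\textbf{Step (iii): the counter.}
Put $\tilde w_j=\alpha_jw_j$. Suppose that the further cuts so far are the $C_{s'}$ with $s'$ lexicographically smaller than $s$. We claim that the unique minimizer is $\xi^s$, where $\xi^s_{i,b}=1$ for $b<s_i$ and $\xi^s_{i,b}=0$ otherwise.

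This point is feasible, since each such $s'$ has $s'_i<s_i$ for some $i$. For $b<s_i$, the cut indexed by $(s_1,\dots,s_{i-1},b,B,\dots,B)$ shows that every feasible $\xi$ has
\[
z_{i,b}:=\xi_{i,b}+\sum_{h<i}\xi_{h,s_h}-1\ge0 .
\]
The cost of $\xi$ exceeds that of $\xi^s$ by
\begin{multline*}
\sum_{b<s_i}\tilde w_{i,b}z_{i,b}+\sum_{s_i<b<B}\tilde w_{i,b}\xi_{i,b}\\
+\sum_{h:\,s_h<B}\Big(\tilde w_{h,s_h}-\sum_{i>h,\ b<s_i}\tilde w_{i,b}\Big)\xi_{h,s_h}.
\end{multline*}
Each bracket is at least $(0.99-1.01/3)(4B)^{-h}>0$. The excess is thus nonnegative and vanishes only at $\xi^s$, which proves the claim.

At $\xi^s$ we have $C_{s'}\le0$ unless $s'\ge s$ in every coordinate. Among the latter indices, $s$ gives the unique largest value, and this value exceeds $1/4$. The next cut is therefore $C_s$. By induction, all $(B+1)^p-1$ of these cuts are added.
\end{proof}

The condition on $c$ holds with probability at least $1/2$ when $\sigma\le1/(100\sqrt{2\ln(2n)})$. Consequently, the degree of a polynomial bound such as (\ref{eq:poly}) must grow linearly with $p$. For $p=n/2$, the example shows that Kelley's method can need $2^{n/2}-1$ iterations even after the cost is perturbed.

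\section{Conclusion}
The cutting-surface approach has polynomial smoothed iteration complexity for smooth constraints with uncertainty of fixed dimension, whether or not the program is convex. For scalar uncertainty and affine constraints, this complexity is determined up to logarithmic factors and does not depend on the number of variables. When the dimension of the uncertainty is unrestricted, perturbing the cost does not give a polynomial bound.

Three questions remain. Firstly, the best power of $n$ in (\ref{eq:poly}) is unknown. Secondly, Proposition~\ref{prop:low1} uses a nonconvex set $X$, so convex programs may permit a better dependence on $m$ and $\sigma$. Finally, it is open whether perturbing all coefficients gives a polynomial bound for ellipsoidal uncertainty of high dimension.

\section*{Appendix}
Let $\phi_\sigma$ be the density of $N(0,\sigma^2I)$. We use the inequality of McMullen \cite{mcmullen} in the Gaussian form given by Vitale \cite{vitale}: for every bounded $\Gamma\subset\R^n$,
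\[
\E\exp\sup_{a\in\Gamma}\big(a^\top\gamma-\|a\|^2/2\big)\le e^{W(\Gamma)}.
\]
After rescaling, it states that for $t>0$,
\begin{equation}\label{eq:wills}
\int_{\R^n}\sup_{a\in\Gamma}\phi_\sigma(z+ta)\,dz\le e^{tW(\Gamma)/\sigma}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:dc}}
Put $t=\Delta/h$ and $\psi=\varphi_1-\varphi_2$. All minima below are over $A$. The event in the lemma implies
\begin{equation}\label{eq:both}
\min(F_c-t\psi)<\min F_c,\quad\min(F_c+t\psi)<\min F_c .
\end{equation}
We show that (\ref{eq:both}) has probability at most $e^{tW(\Gamma)/\sigma}-1$. This suffices, because $\min\{1,e^s-1\}\le2s$ for $s\ge0$.

The functions $\varphi_j$ are Lipschitz. Hence the strict inequalities (\ref{eq:both}) persist for all late members of an increasing sequence of finite sets with dense union in $A$. By Fatou's lemma, we may assume that $A$ is finite. Define
\begin{align*}
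E_1&=\{c:\min(F_c-t\psi)\le\min F_c\},\\
E_2&=\{c:\min(F_c+t\psi)<\min F_c\},\\
V_j(z)&=\min(F_z+t\varphi_j),\qquad j=1,2.
\end{align*}
The sign of $\psi$ at a minimizer of $F_c$ shows that $E_1\cup E_2=\R^n$.

Partition $E_1$ into Borel sets $P_x$, $x\in A$, such that $x$ minimizes $F_c-t\psi$ for $c\in P_x$. For $c\in P_x$ put $a=a_1(x)$ and $z=c-ta$. The function $\chi(x')=\varphi_1(x')-a^\top x'$ is minimized at $x$, and
\[
F_z+t\varphi_2=(F_c-t\psi)+t\chi,\qquad F_z+t\varphi_1=F_c+t\chi .
\]
By the first identity, $x$ minimizes $F_z+t\varphi_2$. This minimizer is unique for almost every $z$. Therefore the translates $P_x-ta_1(x)$ overlap only in null sets. By the second identity and $c\in E_1$,
\begin{align*}
V_1(z)&\ge\min F_c+t\chi(x)\\
&\ge F_c(x)-t\psi(x)+t\chi(x)=V_2(z).
\end{align*}
Translations preserve Lebesgue measure, so
\[
\Prob(E_1)\le\int_{\{V_1\ge V_2\}}\sup_{a\in\Gamma}\phi_\sigma(z+ta)\,dz .
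\]
Exchanging $\varphi_1$ and $\varphi_2$ bounds $\Prob(E_2)$ by the same integral over $\{V_2>V_1\}$. The strict inequality comes from the definition of $E_2$. The two regions are disjoint, and (\ref{eq:wills}) gives
\[
1+\Prob(E_1\cap E_2)=\Prob(E_1)+\Prob(E_2)\le e^{tW(\Gamma)/\sigma}.
\]
Since (\ref{eq:both}) implies $c\in E_1\cap E_2$, the proof is complete.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:chain}}
Set
\[
d=n+1,\qquad s=\frac1{d+1},\qquad T=\frac{sh}{8d},\qquad t=\frac\Delta T .
\]
Since $d(d+1)\le6n^2$, the hypothesis gives $tL\sqrt n\le\sigma$.

Identify affine functions with points of $\R^d$. Let $\mathcal M$ be the set of affine $\ell$ with $\|\nabla\ell\|\le L$ and $\ell\le\varphi$ on $A$. This set is closed and convex, has nonempty interior, and contains $\mathcal L$. For $x\in A$, the gap $D_x(\ell)=\varphi(x)-\ell(x)$ is affine in $\ell$ and attains its minimum $0$ on $\mathcal M$. Define a probability density on $\mathcal M$ by
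\[
\pi_x(\ell)=\frac{e^{\ell(x)/T}}{\int_{\mathcal M}e^{\ell'(x)/T}\,d\ell'} .
\]
The integral is finite because gradients are bounded and $\ell'(x)\le\varphi(x)$. Note that $\pi_x$ is proportional to $e^{-D_x/T}$.

\textbf{Step (i): a chain yields disjoint sets of large mass.}
Contract $\mathcal M$ by the factor $1/2$ towards a zero of $D_x$. This change of variables gives
\[
\int_{\mathcal M}e^{-D_x/(2T)}\le2^d\int_{\mathcal M}e^{-D_x/T}.
\]
By Markov's inequality and $d\ge2$,
\[
\pi_x\{D_x\ge sh/2\}\le2^de^{-2d}<0.1 .
\]
Given a chain $(x_k,\ell_k)$ of length $\zeta$, put
\[
S_k=\{\ell\in\mathcal M:D_{x_k}(\ell)<sh/2\},\quad S_k'=s\ell_k+(1-s)S_k .
\]
Then $S_k'\subset\mathcal M$. Since $sD_{x_k}(\ell_k)\le T$ and $(1-s)^d\ge e^{-1}$,
\[
\pi_{x_k}(S_k')\ge(1-s)^de^{-1}\pi_{x_k}(S_k)\ge0.9e^{-2}.
\]
On $S_k'$ we have $D_{x_k}<T+sh/2<sh$. For $l>k$ we also have $D_{x_l}\ge sD_{x_l}(\ell_k)\ge sh$ on $S_k'$. The sets $S_k'$ are therefore pairwise disjoint, and
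\begin{equation}\label{eq:mass}
\int_{\mathcal M}\max_k\pi_{x_k}(\ell)\,d\ell\ge0.9e^{-2}\zeta .
\end{equation}

\textbf{Step (ii): one density dominates all near-optimal points.}
For $z\in\R^n$ define
\[
H(z,\ell)=\min_A(F_z+t\ell),\qquad\hat\pi_z(\ell)=\frac{e^{H(z,\ell)/\Delta}}{\int_{\mathcal M}e^{H(z,\ell')/\Delta}\,d\ell'} .
\]
Let $x\in Q_c(A,\Delta)$, $\ell\in\mathcal M$ and $z=c-t\nabla\ell$. The function $F_z+t\ell$ differs from $F_c$ by a constant. Hence
\begin{align*}
H(z,\ell)&\ge F_z(x)+t\ell(x)-\Delta,\\
H(z,\ell')&\le F_z(x)+t\ell'(x)\qquad\forall\ell'\in\mathcal M .
\end{align*}
The second inequality holds for every $z$, so $\hat\pi_z$ is well defined. Since $t/\Delta=1/T$, the two inequalities give
\[
\pi_x(\ell)\le e\,\hat\pi_{c-t\nabla\ell}(\ell).
\]
By (\ref{eq:mass}), every chain for $c$ has length at most
\[
Z(c):=\frac{e^3}{0.9}\int_{\mathcal M}\hat\pi_{c-t\nabla\ell}(\ell)\,d\ell .
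\]

\textbf{Step (iii): averaging over $c$.}
For fixed $\ell$, substitute $z=c-t\nabla\ell$. Each $\hat\pi_z$ integrates to one. Tonelli's theorem and (\ref{eq:wills}) then give
\begin{align*}
\E Z&=\frac{e^3}{0.9}\int_{\R^n}\int_{\mathcal M}\phi_\sigma(z+t\nabla\ell)\,\hat\pi_z(\ell)\,d\ell\,dz\\
&\le\frac{e^3}{0.9}\int_{\R^n}\sup_{\|a\|\le L}\phi_\sigma(z+ta)\,dz\le\frac{e^4}{0.9}<61 .
\end{align*}
\hfill$\blacksquare$

\end{document}
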